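# How Many Frank-Wolfe Steps Must Be Greedy? The Round Complexity of Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed Frank-Wolfe (dFW) algorithm learns a sparse combination of $n$ atoms stored across a network by broadcasting $O(\kappa)$ of them, where $\kappa$ is the ratio of the curvature constant to the accuracy. It synchronizes the whole network to choose each atom. We ask how many of these synchronizations are needed. We show that most greedy choices can be replaced by random ones. A reweighted variant of dFW still broadcasts $O(\kappa)$ atoms, but needs only $O(\kappa^{1/3}\log^{2/3}n)$ rounds, under no assumption beyond bounded curvature. We then prove that for two nodes and a polynomial budget of $B$ bits, the optimal number of rounds over all protocols is $\Theta(\min\{\kappa,\ \kappa^{1/3}(\log n/\log B)^{2/3}\})$. For Gaussian kernel SVM, the variant's communication is worst-case optimal on every network, and its number of rounds is optimal up to logarithmic factors.

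## 1 Introduction

An algorithm that learns from distributed data pays for the volume it transmits, and it pays again whenever all machines must wait for one another. We study these two costs for the problem of combining a few *atoms*, such as features, training points or base classifiers, that are stored on $N$ nodes. Formally, the columns of $A=[a_1\dots a_n]\in\mathbb R^{d\times n}$ are partitioned among the nodes, which all know a convex differentiable function $g$. They must solve

$$\min_{\alpha\in\Delta_n}\ f(\alpha)=g(A\alpha) \tag{1}$$

to accuracy $\epsilon$, where $\Delta_n$ is the unit simplex. A constraint $\|\alpha\|_1\le\beta$ reduces to (1) with the $2n$ atoms $\pm\beta a_j$.

Let $C$ bound the curvature constant of $f$, and let $\kappa=C/\epsilon$. The dFW algorithm of Bellet et al. (2015) solves (1) by broadcasting $O(\kappa)$ atoms. Since it sends only atoms and scalars, it also applies to kernel methods. Its authors prove a lower bound on the volume of communication, and they report that synchronization can be costly. They also test atoms drawn uniformly at random, which need no synchronization but perform poorly. This suggests a question: *how many of the atoms have to be chosen greedily?*

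The answer is about the cube root of their number. Our results are as follows.

1. A variant of dFW broadcasts $O(\kappa)$ atoms in $O(\min\{\kappa,\kappa^{1/3}\log^{2/3}n\})$ rounds, in expectation (Theorem 1). It takes only ordinary Frank-Wolfe steps.
2. With a polynomial budget of $B$ bits, $\log n$ can be replaced by $\log n/\log B$, and no protocol does better by more than a constant factor (Theorem 2 and Corollary 1). In particular, the $O(\kappa)$ rounds of dFW are optimal among guarantees that do not depend on $n$.
3. For Gaussian kernel SVM, every protocol needs in the worst case as many bits as it takes to send $\Omega(1/\epsilon)$ training points to all $N$ nodes (Theorem 3). With polynomial communication, it also needs $\tilde\Omega(\epsilon^{-1/3})$ rounds (Theorem 4).

The exponent $1/3$ has appeared in oracle complexity for Euclidean and entropic geometries, as we discuss in Section 5. Our upper bound needs no such geometry, and our lower bounds allow arbitrary messages.

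**Outline.** Section 2 recalls Frank-Wolfe steps. Section 3 gives the algorithm and some applications, and Section 4 gives the lower bounds. Section 5 discusses related work and Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e^j$ for the $j$th vertex of $\Delta_n$. Problem (1) has optimal value $\mathrm{OPT}$ and a minimizer $\alpha^*$, and $\mathrm{err}(\alpha)=f(\alpha)-\mathrm{OPT}$. A *round* is one pass of messages up a spanning tree and one pass down. For two nodes this is one message in each direction. We assume $n\ge2$ and $\kappa\ge4$.

## 2 Frank-Wolfe Steps

The curvature constant $C_f$ (Jaggi, 2013) is the least $C$ such that

$$f(\alpha+\gamma(\alpha'-\alpha))\le f(\alpha)+\gamma\langle\nabla f(\alpha),\alpha'-\alpha\rangle+\gamma^2C/2 \tag{2}$$

for all $\alpha,\alpha'\in\Delta_n$ and $\gamma\in[0,1]$. We assume that a bound $C\ge C_f$ is known. The *gain* of atom $j$ at $\alpha$ is

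$$r_j(\alpha)=\max\{0,\ \langle\nabla f(\alpha),\alpha-e^j\rangle\}.$$

An atom minimizing $\nabla f(\alpha)_j$ is called *greedy*, and it has the largest gain. A *step toward $j$* replaces $\alpha$ by $\alpha+\gamma(e^j-\alpha)$ with $\gamma=r_j(\alpha)/C$. The following facts are standard.

**Lemma 1.** *(a) $\mathrm{err}(\alpha)\le\sum_j\alpha_j^*r_j(\alpha)$. (b) If $j$ is greedy at some point, then $\mathrm{err}(e^j)\le C/2$. (c) If $\mathrm{err}(\alpha)\le C/2$, a step toward any atom $j$ is feasible and decreases $f$ by at least $r_j(\alpha)^2/(2C)$.*

*Proof.* Part (a) follows from convexity. Part (b) follows from (a) and from (2) with $\gamma=1$. For (c), inequality (2) with $\gamma=1$ gives $r_j\le\mathrm{err}(\alpha)+C/2\le C$. Now apply (2) with $\gamma=r_j/C$. ∎

In dFW every step is toward a greedy atom, which is found by a maximum over the network and then broadcast. Each node can therefore maintain $A\alpha$ and compute the gains of its own atoms.

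## 3 Reweighted Distributed Frank-Wolfe Algorithm

### 3.1 Basic Algorithm

Between two greedy steps, we take a batch of steps toward randomly drawn atoms. The sampling weights are updated from the gains that the greedy step has to compute anyway. The algorithm has a parameter $Q\in[2,n]$, and the main case is $Q=2$. Put

$$\lambda=\frac{\ln n}{\ln Q},\qquad R=\min\{\kappa,(\kappa\lambda^2)^{1/3}\},\qquad b=\frac{Q^2\kappa}{R}.$$

**Algorithm 1 (reweighted dFW).** Start at $\alpha=e^j$, where $j$ is greedy at $e^1$. Run one *phase* for each $\delta=C/4,C/8,\dots$, ending with the first $\delta\le\epsilon$. A phase sets $w=(1,\dots,1)$ and $S=0$, and repeats the following iteration.

1. Draw an integer $J\ge0$ with $\Pr[J\ge t]=(1-1/b)^t$. Draw $J$ atoms independently from $p=w/\|w\|_1$, broadcast them, and step toward each in turn.
2. Compute the gains $r_j$ at the current point, their maximum $\rho$, and their mean $\bar r=\sum_jp_jr_j$.
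3. Broadcast a greedy atom and step toward it. If $\rho\le\delta$, end the phase.
4. If $\bar r\le\delta/(4Q)$, set $w_j\leftarrow w_jQ^{r_j/\rho}$ for all $j$, and set $S\leftarrow S+1/\rho$.
5. If $S\ge2\lambda/\delta$, end the phase.

**Theorem 1.** *Algorithm 1 always returns a point with error at most $\epsilon$, and every node holds this point and its atoms. In expectation, it uses $O(R)$ rounds, broadcasts $O(Q^2\kappa)$ atoms, and transmits $O(NdQ^2\kappa)$ real numbers on any connected network.*

*Proof.* The details are in Appendix A. The idea is that the squared gains of all steps in a phase sum to $O(C\delta)$. The random steps then force $\bar r$ to be small in most iterations, so the total weight grows slowly. The greedy steps force $\rho$ to be small, so the weights can be updated at the large rate $1/\rho$. As a result, $S$ grows like $K^{3/2}$ over $K$ updates. ∎

For $Q=2$, the bounds on communication and sparsity are those of dFW, with no logarithmic loss.

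### 3.2 Distributed Implementation

Each node stores the weights of its own atoms. To sample, the nodes sum the weights up a spanning tree, and the root sends $J$ requests down, each following the subtree weights at random. The requested atoms travel to the root, which broadcasts them in random order. The quantities $\rho$ and $\bar r$ are aggregated along the same tree. An iteration thus takes $O(1)$ rounds and puts $O((J+1)d)$ numbers on each edge.

The scalars need little precision. The proof in Appendix A changes only in its constants under the following relaxations:

- The value used for $\rho$ is at least the largest gain. Unless the phase ends, it is also at most twice the gain of the atom used in line 3.
- Atom $j$ is drawn with probability at least $p_j/2$.
- The test in line 4 accepts when $\bar r\le\delta/(8Q)$ and rejects when $\bar r>\delta/(4Q)$.

Gains lie in $[0,C]$ and weights lie in $[1,Q^{O(\kappa)}]$. Floating-point scalars of $O(\log(nN\kappa))$ bits therefore suffice.

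### 3.3 Illustrative Examples

We take $Q=2$ in the three applications considered by Bellet et al.

**LASSO with distributed features.** For $f(\alpha)=\|y-A\alpha\|_2^2$ on the $\ell_1$ ball, we may take $C=8\beta^2\max_j\|a_j\|_2^2$. A node scans its features $O(R)$ times, compared with $O(\kappa)$ times in dFW.

**Kernel SVM with distributed examples.** For labeled points $(x_j,y_j)$ and a feature map $\varphi$, the objective is

$$f(\alpha)=\Big\|\sum_j\alpha_jy_j\varphi(x_j)\Big\|^2+\Big(\sum_j\alpha_jy_j\Big)^2+\nu\|\alpha\|_2^2, \tag{3}$$

where $\nu$ is the reciprocal of the SVM parameter. Gains depend only on kernel values, so an atom is broadcast by sending its training point. If $\|\varphi\|\le1$ and $\nu\le1$, we may take $C=24$. The algorithm then broadcasts $O(1/\epsilon)$ points in $O(\epsilon^{-1/3}\log^{2/3}n)$ rounds.

**Boosting with distributed base classifiers.** Let $f(\alpha)=\ln\big(\frac1d\sum_i e^{-(A\alpha)_i/T}\big)$ with $|a_{ij}|\le1$, so that $C=4/T^2$ is valid. Taking $T=\gamma/(2\ln d)$ and $\epsilon=\ln d$ gives a margin within $\gamma$ of the best one. The algorithm selects $O(\gamma^{-2}\log d)$ classifiers in $O(\gamma^{-2/3}(\log d\,\log^2n)^{1/3})$ rounds.

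## 4 Theoretical Analysis

Our lower bounds allow arbitrary messages, unlimited local computation and shared randomness. A protocol *estimates* $\mathrm{OPT}$ if a designated node outputs a number within $\epsilon$ of $\mathrm{OPT}$ with probability at least $2/3$. A node that holds an $\epsilon$-approximate solution and its atoms can do this, so the bounds also apply to solving (1).

### 4.1 Lower Bound on the Number of Rounds

We encode a chain of $k$ pointers, held alternately by two nodes, as an instance of (1). The chain is cut into $m$ segments of length $s$. Passing weight through all segments creates a gap of order $m^{-3}$ in the optimal value. The main difficulty is to make the nodes agree on a whole segment while keeping the curvature at $O(s)$. This gives $\kappa\approx m^3s$, and hence $k=ms\approx(\kappa s^2)^{1/3}$.

#### 4.1.1 Setup

**Pointers.** Let $\pi_1,\dots,\pi_k$ be permutations of $[M]$. Node $v_1$ holds those with odd index and node $v_2$ holds the others. Put $z_0=1$ and $z_t=\pi_t(z_{t-1})$. The *pointer problem* is to find the parity of $z_k$.

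**Paths.** Let $k=ms$ with $s\ge2$ even. A *path* is an element $u=(u_0,\dots,u_s)$ of $\mathcal P=[M]^{s+1}$. The true path of segment $i$ is $\xi^i=(z_{(i-1)s},\dots,z_{is})$. Let $\ell(\cdot,\cdot)$ denote the length of the longest common prefix of two strings. Define $\chi(u,\xi)=1$ if $\ell(u,\xi)$ is odd, and $\chi(u,\xi)=0$ otherwise.

Let $\mu=1/(8m\sqrt{\log_2M})$. To each nonempty string $\omega$ over $[M]$ of length at most $s+1$, assign a unit vector $e_\omega\in\{\pm1/\sqrt{d'}\}^{d'}$. We require distinct strings to have inner products at most $\mu/(s+1)^2$ in absolute value. By Hoeffding's inequality and a union bound, random signs achieve this with $d'=O(s^5m^2\log^2M)$. Define

$$p_u=\sum_{t=0}^se_{u_0\dots u_t},\qquad w_\xi=\sum_{t=0}^s(-1)^te_{\xi_0\dots\xi_t}.$$

The common prefixes contribute an alternating sum to the inner product, so

$$|\langle w_\xi,p_u\rangle-\chi(u,\xi)|\le\mu. \tag{4}$$

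Let $W$ be the matrix with rows $w_\xi$, $\xi\in\mathcal P$.

**Atoms.** A vector has blocks $x^0,\dots,x^{2m}\in\mathbb R^{d'}$, and blocks that we do not mention are zero. A path $u$ is *consistent with a node in segment $i$* if $u_t=\pi_{(i-1)s+t}(u_{t-1})$ for every $t\in[s]$ for which that node holds the permutation. This constrains odd $t$ for $v_1$ and even $t$ for $v_2$. For each $i\in[m]$, each node creates one atom per consistent path $u$.

- The atom of $v_2$ has $e_{u_0}$ in block $2i-2$ and $-p_u$ in block $2i-1$.
- The atom of $v_1$ has $p_u$ in block $2i-1$ and $-e_{u_s}$ in block $2i$. The second part is omitted if $i=m$ and $u_s$ is odd.

There are $2mM^{s/2+1}$ atoms. The target $y$ has $e_{z_0}/(2m)$ in block $0$. The cost is

$$f(\alpha)=\Psi(y-A\alpha),\qquad\Psi(x)=\sum_{i=0}^m\|x^{2i}\|_2^2+\sum_{i=1}^m\psi(Wx^{2i-1}), \tag{5}$$

where $\psi$ is the function of Claim 2 below. Neither $\Psi$ nor $y$ depends on the permutations.

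#### 4.1.2 Analysis

We first adapt the argument of Nisan and Wigderson (1993) to permutations.

**Claim 1.** *Let $k\ge1$, let $B\ge k$ be an integer larger than an absolute constant, and let $M=4B^8$. A protocol that solves the pointer problem with probability $2/3$ using at most $B$ bits needs more than $k/2-1$ rounds.*

*Proof.* Suppose that at most $k/2-1$ rounds are used. Draw the permutations independently and uniformly, and fix the protocol's coins. After appending the answer and inserting empty messages, we may assume that there are $k$ messages and that message $t$ is sent by the node that does not hold $\pi_t$.

Let $\mathcal T_t$ consist of the first $t$ messages and $z_0,\dots,z_{t-1}$. Its entropy is $O(B\log B)$. Each value of $\mathcal T_t$ defines a product set of inputs, so the two inputs are independent given $\mathcal T_t$. Let $\eta_t$ be the expected total variation distance between the law of $z_t$ given $\mathcal T_t$ and the uniform law. Then $\eta_1=0$.

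Let $D(z)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(z)$ given $\mathcal T_t$. Given $\mathcal T_t$, both $z_t$ and message $t+1$ are functions of the input that contains $\pi_t$. They are thus independent of $\pi_{t+1}$, and

$$\eta_{t+1}=\mathbb E\,D(z_t)\le\eta_t+\frac1M\sum_z\mathbb E\,D(z).$$

For any set $I$ of $\sqrt M$ points, subadditivity of entropy gives

$$\sum_{z\in I}H(\pi_{t+1}(z)\mid\mathcal T_t)\ge\sqrt M\ln(M-\sqrt M)-H(\mathcal T_t).$$

Hence the average over $z$ of $\ln M-H(\pi_{t+1}(z)\mid\mathcal T_t)$ is $O(B^{-3}\log B)$. The inequalities of Pinsker and Jensen give $\eta_{t+1}\le\eta_t+O(\sqrt{B^{-3}\log B})$. So $\eta_k<1/6$, and the answer is correct with probability at most $1/2+\eta_k<2/3$. ∎

Next we need a smooth function that dominates the squared maximum over all paths. A squared $\ell_q$ norm would have curvature of order $s\log M$. We remove the factor $\log M$ by hashing each prefix to one bit.

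**Claim 2.** *There is a convex differentiable $\psi:\mathbb R^{\mathcal P}\to\mathbb R$ with $\psi(0)=0$ and $\psi(h)\ge\|h\|_\infty^2/2$, such that for all $h$ and all $\Delta=\sum_u\theta_uWp_u$,*

$$\psi(h+\Delta)\le\psi(h)+\langle\nabla\psi(h),\Delta\rangle+30s\|\theta\|_1^2.$$

*Proof.* Let $c$ assign an independent fair bit to every nonempty string of length at most $s+1$. For a path $u$, let $c[u]\in\{0,1\}^{s+1}$ list the bits of its prefixes. Consider families $X=(X_c)$, with one function $X_c:\{0,1\}^{s+1}\to\mathbb R$ for each value of $c$. Define $TX\in\mathbb R^{\mathcal P}$ by $(TX)(\xi)=\mathbb E_cX_c(c[\xi])$. With $q=s+1$ and $q'=(s+1)\log_2M$, set

$$\psi(h)=\min_X\ \mathbb E_c\|X_c\|_q^2+\|h-TX\|_{q'}^2 .$$

The minimum is attained, $\psi$ is convex, and $\psi(0)=0$. Since $|h(\xi)|\le\mathbb E_c\|X_c\|_q+\|h-TX\|_{q'}$, we have $\|h\|_\infty^2\le2\psi(h)$.

For $q\ge2$, the function $\|\cdot\|_q^2$ exceeds its linearization by at most $(q-1)\|v\|_q^2$ under a displacement $v$ (see Juditsky and Nemirovski, 2008). Let $X^*$ attain the minimum at $h$, and write $\Delta=TX+E$ in any way. Using $X^*+tX$ as a candidate gives, for all real $t$,

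$$\psi(h+t\Delta)\le\psi(h)+t\Lambda(X,E)+t^2\big(q\,\mathbb E_c\|X_c\|_q^2+q'\|E\|_{q'}^2\big), \tag{6}$$

where $\Lambda$ is linear. The case $X=0$ shows that the convex function $\psi$ is differentiable at $h$. Letting $t\to0$ from both sides then shows that $\Lambda(X,E)=\langle\nabla\psi(h),\Delta\rangle$.

It remains to decompose $Wp_u$. Put $\phi(s+1)=1$. For $0\le l\le s$, put $\phi(l)=2$ if $l$ is odd and $\phi(l)=-1$ if $l$ is even. Define $X^u_c(\sigma)=\phi(\ell(c[u],\sigma))$.

If $\ell(u,\xi)=l$, then $c[u]$ and $c[\xi]$ agree in their first $l$ bits, and each later bit agrees independently with probability $1/2$. So $(TX^u)(\xi)$ is a number $F_l$ that satisfies

$$F_{s+1}=1,\qquad F_l=\tfrac12\phi(l)+\tfrac12F_{l+1}.$$

As $s$ is even, $F_l$ equals $1$ for odd $l$ and $0$ for even $l$. That is, $TX^u=\chi(u,\cdot)$.

By (4), $Wp_u=TX^u+E^u$ with $\|E^u\|_\infty\le\mu$. The choice of $q$ and $q'$ gives $\|X_c^u\|_q\le4$ and $\|E^u\|_{q'}\le2\mu$. Apply (6) with $t=1$, $X=\sum_u\theta_uX^u$ and $E=\sum_u\theta_uE^u$. The last term is at most $(16q+4\mu^2q')\|\theta\|_1^2\le30s\|\theta\|_1^2$. ∎

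We can now show that the optimal value reveals the last pointer.

**Claim 3.** *The cost (5) has $C_f\le250s$. If $z_k$ is odd, then $\mathrm{OPT}=0$. If $z_k$ is even, then $\mathrm{OPT}\ge1/(96m^3)$.*

*Proof.* Each atom meets one odd block and at most one even block. By Claim 2, a displacement $\theta$ of the weights makes $f$ exceed its linearization by at most $(30s+1)\|\theta\|_1^2$. In (2) we have $\|\theta\|_1\le2\gamma$, so $C_f\le250s$.

The path $\xi^i$ is consistent with both nodes. If $z_k$ is odd, the sum of the corresponding $2m$ atoms telescopes to $2my$. Uniform weights on these atoms give $f=0$.

Now let $z_k$ be even, and consider the linear functional

$$L(x)=\sum_{i=0}^m\langle e_{z_{is}},x^{2i}\rangle+\sum_{i=1}^m\langle w_{\xi^i},x^{2i-1}\rangle .$$

Claim 2 and the Cauchy–Schwarz inequality give $L(x)^2\le2(2m+1)\Psi(x)\le6m\Psi(x)$.

We check that $L(a)\le2\mu$ for every atom $a$. Let $a$ come from a path $u$ in segment $i$, and let $l=\ell(u,\xi^i)$. If $1\le l\le s$, then $u_{l-1}=\xi^i_{l-1}$ and $u_l\ne\xi^i_l$. In that case the owner of $a$ does not hold the permutation of step $l$.

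- For an atom of $v_2$, we have $L(a)\le\mathbf 1[l\ge1]-\chi(u,\xi^i)+2\mu$. This node holds the even steps, and $s+1$ is odd. So $l\ge1$ implies that $l$ is odd, and then $\chi=1$.
- For an atom of $v_1$, we have $L(a)\le2\mu$ directly if $\chi(u,\xi^i)=0$. This node holds the odd steps, so $\chi=1$ forces $u=\xi^i$. The part $-e_{u_s}$ is then present, because $z_k$ is even, and it contributes $-1$.

Hence $L(y-A\alpha)\ge1/(2m)-2\mu\ge1/(4m)$ for every $\alpha\in\Delta_n$. This gives $f(\alpha)\ge1/(96m^3)$. ∎

Choosing $s$ as large as the number of atoms allows yields the lower bound.

**Theorem 2.** *There is a constant $c_0$ such that the following holds. Let $\kappa\ge c_0$, $B\ge\kappa$, $n\ge B^{20}$ and $d\ge c_0\kappa\log^4n$. There are a function $g$ and a family of two-node instances of (1) with $C_f\le\kappa\epsilon$ on which every protocol that estimates $\mathrm{OPT}$ with at most $B$ bits needs*

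$$\Omega\Big(\min\Big\{\kappa,\ \kappa^{1/3}\Big(\frac{\log n}{\log B}\Big)^{2/3}\Big\}\Big)\ \text{rounds}. \tag{7}$$

*Proof.* Let $s$ be the largest even integer not exceeding $\min\{\log n/(10\log B),\ \kappa/50000\}$. Let $m=\lfloor(\kappa/(50000s))^{1/3}\rfloor$ and $M=4B^8$. The construction has at most $B^{10s}\le n$ atoms, and its dimension is $O(m^3s^5\log^2M)=O(\kappa\log^4n)$. Pad it with repeated atoms and zero coordinates.

Multiply the cost by $200m^3\epsilon$. By Claim 3, $C_f\le\kappa\epsilon$, and $\mathrm{OPT}$ is either $0$ or larger than $2\epsilon$, according to the parity of $z_k$. The nodes build their atoms without communication. Claim 1 therefore applies with $k=ms\le B$, and $k=\Theta((\kappa s^2)^{1/3})$. ∎

**Corollary 1.** *In the setting of Theorem 2, suppose that $B\ge d^6$ and that the entries of the atoms have $O(\log n)$ bits. The worst-case number of rounds needed to solve (1) on two nodes, with $B$ bits and probability $2/3$, is given by (7) up to constant factors.*

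*Proof.* After a rescaling that can be absorbed in $g$, the hard atoms have integer entries of size at most $s+1$. So the lower bound applies. For the upper bound, run Algorithm 1 with $Q=B^{1/5}$, so that $\lambda=5\log n/\log B$. By Theorem 1 and Section 3.2, it sends $O(Q^2d^3)=O(B^{0.9})$ bits in expectation. Stop it if the rounds or the bits exceed ten times their expected bounds, and apply Markov's inequality. ∎

#### 4.1.3 Remarks

For $\log n=\kappa\log B$, the bound (7) is $\Omega(\kappa)$, in dimension $O(\kappa^5\log^4B)$. Thus no protocol with communication polynomial in $d$ and $\kappa$ can improve the round bound of dFW uniformly in $n$.

Theorem 2 concerns the whole class of costs with bounded curvature. A particular cost may be easier, so we now examine the main application of dFW.

### 4.2 Lower Bounds for Kernel SVM

Consider (3) with the Gaussian kernel $\exp(-\|x-x'\|^2/2)$, any $\nu\in[0,1]$, and $\epsilon$ below an absolute constant. Both proofs are in Appendix B.

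The first result uses the usual message-passing conventions: silence carries no information, and a message is charged for identifying its link.

**Theorem 3.** *Let $U$ be a set of $2^L$ points with pairwise kernel values at most $\epsilon$, where $L\ge3\log_2(1/\epsilon)$. On any connected network of $N\ge2$ nodes, estimating $\mathrm{OPT}$ for all data sets with points in $U$ requires $\Omega(NL/\epsilon)$ bits.*

For example, $U$ can be a scaled copy of $\{0,1\}^d$, and the bound is then $\Omega(Nd/\epsilon)$. A labeled point of $U$ takes $L+1$ bits to send. So the $O(1/\epsilon)$ broadcasts of dFW and of Algorithm 1 are optimal, including their dependence on $N$. For comparison, the lower bound of Bellet et al. scales with the diameter of the network, and it applies to deterministic protocols that deliver the selected atoms.

**Theorem 4.** *For every integer $B\ge1/\epsilon$, there is a family of two-node data sets with $B^{O(1)}$ points in dimension $O(\epsilon^{-2}\log B)$ on which estimating $\mathrm{OPT}$ with $B$ bits requires $\Omega(\epsilon^{-1/3}\log^{-2/3}(1/\epsilon))$ rounds.*

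## 5 Related Work

### 5.1 Acceleration and the Maximal Loss

Accelerated methods on the simplex (Nesterov, 2005) use $O(\sqrt{\kappa\log n})$ gradients under $\ell_1$-smoothness, and their iterates are dense.

The closest results to Theorem 1 concern minimizing the maximum of $n$ Lipschitz convex functions to accuracy $\gamma$. Carmon et al. (2021) showed that the optimal coefficient of $n$ in the query complexity is $\tilde\Theta(\gamma^{-2/3})$, and Asi et al. (2021) obtained $\tilde O(n\gamma^{-2/3}+\gamma^{-2})$ queries. Carmon et al. (2024) extended the approach to the simplex. For matrix games, $\tilde\Theta(\gamma^{-2/3})$ matrix-vector products are optimal for deterministic algorithms (Kornowski and Shamir, 2025; Karmarkar et al., 2026).

For margin problems, where $\kappa\approx\gamma^{-2}$, these exponents agree with ours. The algorithms use proximal or ball oracles in a Euclidean or entropic geometry. Theorem 1 assumes only (2), and it returns a solution as sparse as that of Frank-Wolfe. The $m^{-3}$ gap in Claim 3 follows the chain constructions of these papers.

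### 5.2 Sampling and Reweighting

Raising the sampling weights of violated constraints is due to Clarkson (1995). Clarkson et al. (2012) combine multiplicative weights with perceptron updates, and Daumé III et al. (2012) use reweighting for distributed classification. Assadi et al. (2019) use a large multiplier, like our $Q$, to trade communication for rounds, although their number of rounds grows with the dimension. We take the geometric batch length from Lei and Jordan (2017). Lazy and subsampled Frank-Wolfe methods (Braun et al., 2017; Kerdreux et al., 2018) also avoid exact greedy steps, but do not improve the worst-case number of passes over the atoms.

### 5.3 Lower Bounds

The round lower bounds of Arjevani and Shamir (2015), and of Chen et al. (2016) for distributed features, restrict the form of the updates. Guzmán and Nemirovski (2015) show that Frank-Wolfe is nearly optimal over the cube when the cost is available only through an oracle. In Theorem 2 the cost is public and the messages are unrestricted. Theorem 3 combines lopsided set disjointness (Andoni et al., 2006; Pătraşcu, 2011) with the symmetrization method of Phillips et al. (2012).

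## 6 Conclusion

Of the $O(\kappa)$ atoms that dFW broadcasts, only $O(\kappa^{1/3}\log^{2/3}n)$ need to be chosen greedily. For polynomial communication budgets, we determined the optimal number of rounds up to a constant factor. At the communication cost $B$ of dFW itself, our two bounds on rounds differ by a factor $O(\log^{2/3}B)$. We leave open this gap, the existence of a deterministic algorithm with the same guarantees, and an empirical evaluation.

## References

- A. Andoni, P. Indyk, M. Pătraşcu. On the optimality of the dimensionality reduction method. FOCS, 2006.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
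- A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan, F. Sha. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. SDM, 2015. arXiv:1404.2644.
- G. Braun, S. Pokutta, D. Zink. Lazifying conditional gradient algorithms. ICML, 2017.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game. SODA, 2024. arXiv:2311.10886.
- Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599, 2016.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.
- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012.
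- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
- A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- T. Kerdreux, F. Pedregosa, A. d'Aspremont. Frank-Wolfe with subsampling oracle. ICML, 2018.
- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. COLT, 2025.
- L. Lei, M. Jordan. Less than a single pass: stochastically controlled stochastic gradient. AISTATS, 2017.
- Y. Nesterov. Smooth minimization of non-smooth functions. Math. Programming, 2005.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.
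- M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. SIAM J. Computing, 2011.
- J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA, 2012.

## Appendix A. Proof of Theorem 1

By Lemma 1, the initial error is at most $C/2$ and no step increases it. We prove two claims about a single phase.

**Claim 4.** *When the phase with parameter $\delta$ ends, the error is at most $\delta$.*

*Proof.* If the phase ends in line 3, this follows from Lemma 1(a). Otherwise $S\ge2\lambda/\delta$. Since $Q^x\le1+Qx$ on $[0,1]$, each update multiplies $\|w\|_1$ by at most $1+Q\bar r/\rho\le\exp(\delta/(4\rho))$. So at the end of the phase,

$$\ln\|w\|_1\le\ln n+\delta S/4 .$$

Let $h$ be the final error. Earlier errors are at least $h$. By Lemma 1(a), each update therefore increases $\sum_j\alpha_j^*\ln w_j$ by at least $(h/\rho)\ln Q$. Thus

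$$hS\ln Q\le\sum_j\alpha_j^*\ln w_j\le\ln\|w\|_1 .$$

Together, these inequalities give $h\le\lambda/S+\delta/(4\ln2)\le\delta$. ∎

**Claim 5.** *If a phase starts with error at most $2\delta$, its number $K$ of iterations satisfies*

$$K\le1+\frac{4C}\delta,\qquad\mathbb E K\le1+\Big(\frac{16C\lambda^2}{\delta}\Big)^{1/3}+\frac{128\,Q^2C}{b\,\delta}.$$

*Its expected number of steps is $b\,\mathbb EK$.*

*Proof.* Let $G_t$ be the gain used in step $t$ of the phase, whether random or greedy. By Lemma 1(c), every execution satisfies

$$\sum_tG_t^2\le4C\delta. \tag{8}$$

Every iteration except the last has a greedy step with gain $\rho>\delta$. This proves the first bound.

Let $\mathcal U$ be the set of iterations, other than the last, that update the weights. None of them ended the phase, so $\sum_{i\in\mathcal U}1/\rho_i<2\lambda/\delta$. Hölder's inequality and (8) give

$$|\mathcal U|\le\Big(\sum_{i\in\mathcal U}\rho_i^2\Big)^{1/3}\Big(\sum_{i\in\mathcal U}\frac1{\rho_i}\Big)^{2/3}\le\Big(\frac{16C\lambda^2}\delta\Big)^{1/3}.$$

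It remains to count the iterations with $\bar r>\delta/(4Q)$. Since $J$ is geometric, the process has the following equivalent description. Before each step, a fresh coin makes the step greedy with probability $1/b$. Otherwise the step uses a fresh sample from $p$.

Let $\bar r_t$ be the mean gain under $p$ just before step $t$. Both $\bar r_t$ and the event that the phase reaches step $t$ are determined by the past. As $b\ge2$, Jensen's inequality gives $\mathbb E[G_t^2\mid\text{past}]\ge\bar r_t^2/2$. By (8), $\mathbb E\sum_t\bar r_t^2\le8C\delta$. The expected number of greedy steps with $\bar r_t>\delta/(4Q)$ is therefore

$$\frac1b\,\mathbb E\,\#\Big\{t:\bar r_t>\frac{\delta}{4Q}\Big\}\le\frac1b\cdot\frac{16Q^2}{\delta^2}\cdot8C\delta=\frac{128\,Q^2C}{b\,\delta}.$$

This proves the second bound. Finally, each step is greedy with conditional probability $1/b$, so the expected number of steps is $b\,\mathbb EK$. ∎

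*Proof of Theorem 1.* By Claim 4 and induction, each phase starts with error at most $2\delta$, and the output has error at most $\epsilon$. There are $O(\log\kappa)$ phases, along which $C/\delta$ doubles and stays below $2\kappa$. Summing Claim 5 bounds the expected number of iterations by

$$O\big(\min\{\kappa,\ (\kappa\lambda^2)^{1/3}+Q^2\kappa/b\}\big)=O(R).$$

The expected number of steps is $O(bR)=O(Q^2\kappa)$, and each step broadcasts one atom. Section 3.2 converts these counts into the stated rounds and communication. ∎

## Appendix B. Proofs of the Lower Bounds for Kernel SVM

In both constructions, every training point is repeated $\lceil1/\epsilon\rceil$ times. Spreading weights evenly over the copies makes the last term of (3) at most $\epsilon$.

### B.1 Communication (Theorem 3)

We use the following consequence of the lopsided disjointness bound (Andoni et al., 2006; Pătraşcu, 2011). Suppose Alice holds $S\subseteq U$ with $|S|=k$, Bob holds $T\subseteq U$, and $|U|\ge k^3$. Then deciding whether $S\cap T=\emptyset$, with shared randomness and error $1/3$, takes $\Omega(k\log|U|)$ bits.

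Let $k=\lfloor1/(25\epsilon)\rfloor$. Give the output node $v_1$ a set $S$ of $k$ points with label $+1$. Give every other node $v_i$ a set $T_i$ with label $-1$. If $S$ meets some $T_i$, equal weights on the two labels of a common point give $\mathrm{OPT}\le\epsilon$. Otherwise, if $a$ is the total weight on $S$, then

$$f(\alpha)\ge\frac{a^2}k-\epsilon+(2a-1)^2\ge\frac1{4k+1}-\epsilon\ge4\epsilon .$$

An estimate of $\mathrm{OPT}$ thus separates the two cases. Reduce the error to $1/6$ by a constant number of repetitions, and let $B$ be the resulting cost.

Take any distribution $\mathcal D$ on pairs $(S,T)$, and let $\mathcal D_0$ be its conditional law on disjoint pairs. If disjoint pairs have probability zero, no communication is needed. Draw $S$ from $\mathcal D_0$, and draw the sets $T_i$ independently from $\mathcal D_0(\cdot\mid S)$. Some node $v_i\ne v_1$ then sends and receives at most $2B/(N-1)$ bits in expectation.

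Let Bob simulate this node with $T_i=T$. Alice simulates all the other nodes, drawing their sets from $\mathcal D_0(\cdot\mid S)$, or leaving them empty if this law is undefined. They answer "intersecting" if the node exceeds $12B/(N-1)$ bits.

On intersecting pairs the error is at most $1/6$. Under $\mathcal D_0$ it is at most $1/6+1/6$, by Markov's inequality. Since $\mathcal D$ was arbitrary, the minimax theorem gives a protocol for lopsided disjointness with error $1/3$ and $O(1+B/N)$ bits. Hence $B=\Omega(NkL)$. ∎

### B.2 Rounds (Theorem 4)

We use two standard facts about the Gaussian feature map. By its power series, the function $x\mapsto e^{-\|x\|^2/2}\langle w,x\rangle$ has norm $\|w\|$ in the kernel space. By its Fourier representation, every $j$th derivative of $\varphi$ along unit vectors has squared norm at most $(2j-1)!!$. In particular, second derivatives have norm at most $2$.

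**A difference formula.** Let $\eta=1/40$ and $p=\lceil\ln(1/\epsilon)\rceil$. Bernstein's inequality gives $|F'(0)|\le(p/\eta)\max_{[-\eta,\eta]}|F|$ for polynomials $F$ of degree at most $p$. By separation and Carathéodory's theorem, there are at most $p+2$ points $c_i\in[-\eta,\eta]$ and nonzero coefficients $\theta_i$ such that

$$\sum_i\theta_iF(c_i)=F'(0)\ \text{ for all such }F,\qquad P:=\sum_i|\theta_i|\le p/\eta .$$

Testing on constant and linear $F$ gives $\sum_i\theta_i=0$ and $P\ge1/\eta$. Let $D$ be the derivative of $\varphi$ at $0$. For $\|a\|\le1$, Taylor's theorem gives

$$\Big\|\sum_i\theta_i\varphi(c_ia)-Da\Big\|\le P(2\eta)^{p+1}. \tag{9}$$

**The data.** Let $k$ be the largest integer with $800pk\sqrt{k+1}\le\epsilon^{-1/2}$. Put $\tau=1/(2kP)$ and $\sigma=\tau/\sqrt{k+1}$. Then

$$\epsilon\le\sigma^2/100,\qquad\tau^2\le\eta\sigma,\qquad(2\eta)^p\le\sigma.$$

Take a pointer problem of length $k$ as in Claim 1. Let $e_*$ and $e_{t,z}$, for $0\le t\le k$ and $z\in[M]$, be orthonormal, except that $e_{k,z}=0$ for odd $z$. The holder of $\pi_t$ forms the *links* $a=(e_{t-1,z}-e_{t,\pi_t(z)})/2$ for $z\in[M]$. For each link and each $i$, it creates the point $c_ia+y_i\sigma e_*$ with label $y_i=\operatorname{sgn}\theta_i$.

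Let $u=\tau e_{0,1}+\sigma e_*$. Node $v_1$ also holds $-u$ with label $+1$ and $u$ with label $-1$. All points lie in the unit ball.

**The case of even $z_k$.** Since the maps are permutations, $\sum_{t=0}^ke_{t,z_t}$ is orthogonal to every link. The vector $w=e_*-(2\sigma/\tau)\sum_{t=0}^ke_{t,z_t}$ thus satisfies $y\langle w,x\rangle=\sigma$ for every labeled point $(x,y)$, and $\|w\|^2=5$. The first fact and the Cauchy–Schwarz inequality give $\mathrm{OPT}\ge\sigma^2/(5e)>0.07\sigma^2$.

**The case of odd $z_k$.** The $k$ links along the true chain sum to $e_{0,1}/2$. Give the $i$th point of each such link the weight $|\theta_i|/(2kP)$, and give each of $\pm u$ the weight $1/4$. The weighted labels sum to zero.

The bound on second derivatives gives

$$\|y_i\varphi(c_ia+y_i\sigma e_*)-y_i\varphi(c_ia)-\sigma De_*\|\le2\eta\sigma+\sigma^2 .$$

By (9), the link points therefore contribute $Du/2$ to $\sum_j\alpha_jy_j\varphi(x_j)$, up to an error of $\frac12(2\eta\sigma+\sigma^2+(2\eta)^{p+1})$. The points $\pm u$ contribute $-Du/2$, up to an error of $\|u\|^2/2\le\tau^2$. The total has norm at most $4\eta\sigma=\sigma/10$. Hence $\mathrm{OPT}\le\sigma^2/100+\epsilon\le0.02\sigma^2$.

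**Dimension.** Replace the orthonormal vectors by fixed unit vectors in dimension $O(\epsilon^{-2}\log B)$, with pairwise inner products at most $\epsilon/2$ in absolute value. The coefficients of each point have $\ell_1$ norm at most $1$. So every kernel value, and hence $\mathrm{OPT}$, changes by at most $\epsilon$. The two cases remain more than $2\epsilon$ apart. An estimate of $\mathrm{OPT}$ thus solves the pointer problem, and Claim 1 gives $\Omega(k)=\Omega(\epsilon^{-1/3}\log^{-2/3}(1/\epsilon))$ rounds. ∎
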